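# The optimal coupling of permeability and interfacial width in phase field based shape optimization for fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase field methods for shape optimization in fluids replace the obstacle by a porous medium of inverse permeability $\overline\alpha_\varepsilon$, and its boundary by a layer of width proportional to $\varepsilon$. We ask which coupling of the two parameters gives the most accurate optimum. For Stokes flow in two and three dimensions with smooth optimal obstacles, we determine the leading error of the minimal value. For nondegenerate minimizers we also determine the leading error of the shape. Both are proportional to one slip length.

Under the usual growth conditions the value has an error of exact order $\overline\alpha_\varepsilon^{-1/2}$. The error is $O(\varepsilon^2)$ if and only if $\varepsilon^2\overline\alpha_\varepsilon/\mu=\kappa_*+O(\varepsilon)$, where $\mu$ is the viscosity and $\kappa_*$ depends only on the interpolation function.

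## 1 Introduction

A phase field model for shape and topology optimization in fluids commits two errors: the obstacle becomes permeable, as in [3], and its boundary becomes diffuse. Every computation has to balance the two.

Garcke, Hecht, Hinze and Kahle [9] require $\overline\alpha_\varepsilon=o(\varepsilon^{-2/3})$, with any exponent below one allowed in the plane, and they compute with $\overline\alpha_\varepsilon=50\varepsilon^{-1/2}$. They also observe that the interfacial width changes its behaviour when $\overline\alpha_\varepsilon$ is of order $\varepsilon^{-1}$. The growth condition comes from the sharp interface analysis in [7, 8], which gives convergence but no expansion of the error. A recent way to improve a computed optimum is to pass it on to a sharp interface method [10]. In this work we ask which $\overline\alpha_\varepsilon$ makes the phase field optimum itself most accurate.

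For a *prescribed* obstacle the penalization error is well understood, see [1, 4]. Beckermann et al. [2] tuned a friction constant in a diffuse layer by matching a plane shear flow. The closest work to ours is that of Hester, Vasil and Burns [11]. They show by matched asymptotics and computations that a prescribed mask displaces the wall by a length obtained from a Riccati equation, and that suitable smoothing cancels this length. The slip length below and the idea of cancelling it are due to these works. Higher order expansions of the Ginzburg–Landau energy without flow are found in [12].

In the optimization problem the mask is the unknown. Its position, profile and topology all react to the flow, and a minimizer exploits any modelling error that lowers the cost. We therefore need a lower bound that is accurate to second order for *all* phase fields near the limit, with no regularity of their level sets. This bound is our main step. It combines the relative energy of Fischer, Laux and Simon [5] with a reduction of the dissipation to normal lines. A Lyapunov–Schmidt reduction then yields the expansion of the minimal value without any uniqueness or stability assumption.

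We treat the total potential power in Stokes flow. We assume that the limiting obstacle is smooth and stays away from the container walls, as in the rugby ball configuration of [9]. Section 6 verifies all hypotheses in an example. The Navier–Stokes equations are not covered.

## 2 Shape and topology optimization for Stokes flow

We fix $\mu,\gamma>0$, $\beta\in(-1,1)$ and $c_0=\pi/2$, and make the following assumptions.

**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain.

**(A2)** $\mathbf f\in \mathbf L^2(\Omega)\cap \mathbf C^\infty(\Omega)$, and $\mathbf g\in \mathbf H^{1/2}(\partial\Omega)$ has zero total flux.

**(A3)** $\alpha_\varepsilon=\overline\alpha_\varepsilon\, a$, where $\overline\alpha_\varepsilon\to\infty$ as $\varepsilon\searrow0$, and $a:[-1,1]\to[0,1]$ is Lipschitz and nonincreasing with $a(-1)=1$, $a(1)=0$.

Let $\mathbf U$ and $\mathbf V$ be the sets of solenoidal fields in $\mathbf H^1(\Omega)$ with traces $\mathbf g$ and $\mathbf 0$, respectively. We set
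$$F(\mathbf u)=\int_\Omega\frac\mu2|\nabla \mathbf u|^2-\mathbf f\cdot \mathbf u\,dx,\qquad \mathcal E_\varepsilon(\varphi)=\int_\Omega\frac\varepsilon2|\nabla\varphi|^2+\frac{1-\varphi^2}{2\varepsilon}\,dx .$$
The phase field problem is
$$m_\varepsilon=\min_{\Phi_{ad}\times\mathbf U}J_\varepsilon,\qquad J_\varepsilon(\varphi,\mathbf u)=F(\mathbf u)+\frac12\int_\Omega\alpha_\varepsilon(\varphi)|\mathbf u|^2dx+\gamma\mathcal E_\varepsilon(\varphi),\tag{1}$$
where $\Phi_{ad}=\{\varphi\in H^1(\Omega):|\varphi|\le1,\ \int_\Omega\varphi=\beta|\Omega|\}$. The Stokes–Brinkman state equation is the optimality condition in $\mathbf u$, so it need not be imposed.

For $S\subset\Omega$ put $\varphi_S=1-2\chi_S$ and $\mathbf U^S=\{\mathbf u\in\mathbf U:\mathbf u=\mathbf 0\text{ a.e. in }S\}$. If $\mathbf U^S\ne\emptyset$, let $\mathbf u_S$ minimize $F$ on this set. The sharp interface problem is
$$m_0=\min\Big\{j(S):=F(\mathbf u_S)+\gamma c_0P_\Omega(S)\ :\ |S|=\tfrac{1-\beta}2|\Omega|,\ \mathbf U^S\neq\emptyset\Big\}.\tag{2}$$
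Both problems have minimizers by the direct method.

### 2.1 The slip length

We introduce
$$\delta=\sqrt{\mu/\overline\alpha_\varepsilon},\qquad \kappa_\varepsilon=\varepsilon^2/\delta^2=\varepsilon^2\overline\alpha_\varepsilon/\mu .$$
Let $Q(\sigma)=\sin\sigma$ for $|\sigma|\le\pi/2$ and $Q(\sigma)=\operatorname{sgn}\sigma$ otherwise. For $h\in\mathbb R$ put $Q_h(s)=Q((s-h)/\varepsilon)$ and $b_h=\delta^{-2}a(Q_h)$.

Shear flow over a flat diffuse wall is described by
$$Y''=b_0Y,\qquad Y(-\infty)=0,\qquad Y'(+\infty)=1 .$$
The solution is positive, increasing and convex, and it is a multiple of $e^{s/\delta}$ for $s\le-\pi\varepsilon/2$. For $s\ge\pi\varepsilon/2$ we have $Y(s)=s+\lambda_\varepsilon$, which defines the *slip length* $\lambda_\varepsilon$. Passing to the logarithmic derivative gives $\lambda_\varepsilon=\varepsilon\Lambda(\kappa_\varepsilon)$, where
$$\Lambda(\kappa)=\frac1{\varrho(\pi/2)}-\frac\pi2,\qquad \varrho'=\kappa\,a(\sin\sigma)-\varrho^2,\qquad\varrho(-\pi/2)=\sqrt\kappa .\tag{3}$$

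**Lemma 1.** *We have $\Lambda'<0$, and $\Lambda(\kappa)=\kappa^{-1/2}+O(1)$ as $\kappa\to0$. The function $\Lambda$ has a zero $\kappa_*$ if and only if $a(0)>0$.*

*Proof.* The derivative $z=\partial_\kappa\varrho$ solves $z'=a(\sin\sigma)-2\varrho z$ with a positive initial value. Hence $z>0$ and $\Lambda'<0$.

The identity $(1/\varrho)'=1-\kappa a/\varrho^2$ gives $1/\varrho\le\kappa^{-1/2}+\pi$, and then $|(1/\varrho)'|\le C$ for $\kappa\le1$. This proves the expansion.

Finally take $\varepsilon=1$ and let $\sigma_a$ be the first zero of $a\circ Q$. Then $\Lambda=Y(\sigma_a)-\sigma_a$. Since $Y$ is positive and 1-Lipschitz and $\kappa\int a(Q)Y=1$, we get $Y(\sigma_a)\to0$ as $\kappa\to\infty$. Thus $\Lambda$ decreases from $+\infty$ to $-\sigma_a$, and $\sigma_a>0$ exactly when $a(0)>0$. ∎

Put $Y_h=Y(\cdot-h)$ and $P_h=Y_h'-\chi_{(0,\infty)}$. Integration by parts gives
$$\int_{\mathbb R}P_h^2+b_hY_h^2\,ds-2Y_h(0)=h-\lambda_\varepsilon.\tag{4}$$
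Suppose that $\kappa_\varepsilon$ is bounded, that is, $\varepsilon\le C\delta$. We have $0<Y'\le1$ everywhere and $Y=\delta Y'$ to the left of the layer. Therefore $|\lambda_\varepsilon|\le C\delta$, and $Y_h\le C\delta e^{(s-h)/\delta}$ for $s\le h+\pi\varepsilon/2$. With $\ell=\delta+|h|$ and $i=0,1,2$ it follows that
$$\int_{\mathbb R}|s|^i(P_h^2+b_hY_h^2)\,ds\le C\ell^{i+1},\qquad\int_{\mathbb R}|P_h|\,ds\le C\ell,\qquad\int_{-\infty}^0Y_h\,ds\le C\ell^2.\tag{5}$$

### 2.2 Smooth obstacles

A *smooth obstacle* is an open set $S\Subset\Omega$ with $C^\infty$ boundary $\Gamma$ and $\mathbf U^S\ne\emptyset$. Let $s$ be the signed distance to $\Gamma$, positive in the fluid. Let $\nu=\nabla s$ and $H=\operatorname{div}\nu|_\Gamma$.

In a tube $\{|s|<r_0\}\Subset\Omega$ with $r_0\le 1$ we write $x=y+s\nu(y)$, $y\in\Gamma$. Then $dx=\omega\,ds\,dy$ with $\omega=1+O(s)$ and $\frac12\le\omega\le2$. We fix $\vartheta\in C_c^\infty(-r_0,r_0)$ with $\vartheta(0)=1$ and $0\le\vartheta<1$ elsewhere.

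The wall shear rate $\tau=\partial_\nu\mathbf u_S$, taken from the fluid side, is tangential because $\operatorname{div}\mathbf u_S=0$. We define
$$W(S)=\frac\mu2\int_\Gamma|\tau|^2dy,\qquad G=\gamma c_0H+\frac\mu2|\tau|^2 .$$
Extend the pressure $p$ of $\mathbf u_S$ into $S$ as a Lipschitz function. Testing the Stokes equations with $\mathbf u-\mathbf u_S$ gives, for every $\mathbf u\in\mathbf U$,
$$F(\mathbf u)-F(\mathbf u_S)=\frac\mu2\int_\Omega|\nabla(\mathbf u-\mathbf u_S)|^2dx-\mu\int_\Gamma\tau\cdot\mathbf u\,dy+\int_S(\nabla p-\mathbf f)\cdot\mathbf u\,dx.\tag{6}$$
The pressure enters only through a bounded volume force. This will allow us to drop the divergence constraint in the lower bound.

We recall some standard shape calculus. For small $w\in H^8(\Gamma)$, let $S_w$ be the image of $S$ under $x\mapsto x+\vartheta(s)w(y)\nu(y)$. The pulled back Stokes system has coefficients that depend smoothly on $w$ in the algebra $H^7$. By Stokes regularity [6, Ch. IV], velocity and pressure depend smoothly on $w$, with values in $H^8\times H^7$ on the fluid side of the tube.

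Consequently $j(S_w)$ and $W(S_w)$ are smooth in $w$, and so is the pulled back shear rate in $H^{13/2}(\Gamma)$. The pulled back function $G$ is thus a smooth map $G(\cdot):H^8(\Gamma)\to H^6(\Gamma)$, with
$$L:=G'(0)=-\gamma c_0\Delta_\Gamma+K,\qquad K\text{ compact}.\tag{7}$$
By Hadamard's formula [14], the derivative of $j$ is the boundary integral of $G$ times the normal velocity.

Now let $S$ minimize (2). Then $G$ equals a constant $G_0$ on $\Gamma$, and $L$ is the Hessian of $j(S_w)-G_0|S_w|$ at $w=0$. In particular $L$ is symmetric. Since $W=\int_\Gamma(G-\gamma c_0H)\,dy$, the derivative of $W(S_w)$ at $0$ is represented by
$$W'=L1+G_0H-\gamma c_0\big(H^2-|\nabla_\Gamma\nu|^2\big).$$

We call $S$ *nondegenerate* if $\int_\Gamma\eta L\eta>0$ for all nonzero $\eta\in H^8(\Gamma)$ of mean zero. In that case $(\eta,c)\mapsto(L\eta-c,\int_\Gamma\eta)$ is an isomorphism from $H^8(\Gamma)\times\mathbb R$ onto $H^6(\Gamma)\times\mathbb R$, by the Fredholm alternative. Hence there is a unique $w_1$ with
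$$Lw_1-W'=\text{const},\qquad\int_\Gamma w_1\,dy=0 .$$
We extend $w_1$ to a bounded function on $\Omega$ that is constant along normals in the tube.

### 2.3 The main results

**Theorem 2.** *Let $\kappa_\varepsilon$ be bounded, and let $(\varphi_\varepsilon,\mathbf u_\varepsilon)$ minimize (1). Assume that $\varphi_\varepsilon\to\varphi_S$ in $L^1(\Omega)$ along a sequence $\varepsilon\searrow0$, where $S$ is a smooth obstacle minimizing (2). Then, along this sequence,*
$$m_\varepsilon=m_0-\varepsilon\Lambda(\kappa_\varepsilon)\big(W(S)+o(1)\big)+O(1/\overline\alpha_\varepsilon).$$
*If $S$ is nondegenerate, the term $o(1)$ can be omitted.*

**Theorem 3.** *In the situation of Theorem 2, let $S$ be nondegenerate. Then*
$$\Big\|\varphi_\varepsilon-Q\Big(\frac{s-\lambda_\varepsilon w_1}{\varepsilon}\Big)\Big\|_{L^1(\Omega)}=o\big(\overline\alpha_\varepsilon^{-1/2}\big).$$
*In particular, $\|\varphi_\varepsilon-Q(s/\varepsilon)\|_{L^1(\Omega)}=o(\varepsilon)$ if $\kappa_\varepsilon\to\kappa_*$.*

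**Corollary 4.** *Assume that every minimizer of (2) is a smooth obstacle with $W>0$. Let $\overline\alpha_\varepsilon\to\infty$ at an arbitrary rate.*

1. *If $\kappa_\varepsilon\to0$, then $c\,\overline\alpha_\varepsilon^{-1/2}\le m_0-m_\varepsilon\le C\,\overline\alpha_\varepsilon^{-1/2}$ for small $\varepsilon$, with $c>0$.*
2. *If $a(0)>0$, then*
$$m_\varepsilon-m_0=o(\varepsilon)\iff\kappa_\varepsilon\to\kappa_*,\qquad m_\varepsilon-m_0=O(\varepsilon^2)\iff\kappa_\varepsilon=\kappa_*+O(\varepsilon).$$

*Remark 1.* The constant $\kappa_*$ does not depend on the dimension, the geometry, the data or $\gamma$. Numerical integration of (3), which is not used in any proof, gives $\kappa_*\approx3.5$ for $a(t)=(1-t)/2$. For the function $a(t)=5(1-t)/(11+t)$ used in [9] it gives $\kappa_*\approx4$. The values $\varepsilon=0.005$, $\mu=1$ and $\overline\alpha_\varepsilon=50\varepsilon^{-1/2}$ used there correspond to $\kappa_\varepsilon\approx0.018$.

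*Remark 2.* In the setting of Corollary 4, the scaling $\overline\alpha_\varepsilon\sim\varepsilon^{-1/2}$ has an error of order $\varepsilon^{1/4}$. Every scaling $o(\varepsilon^{-2/3})$ has an error much larger than $\varepsilon^{1/3}$. The analysis in [9] also requires $\alpha_\varepsilon(0)$ to stay bounded, although the computations there do not respect this. Under (A3) that requirement means $a(0)=0$, which is exactly the case in which $\kappa_*$ does not exist.

Except in the proof of Corollary 4, we assume from now on that $\kappa_\varepsilon$ is bounded and that $S$ is a smooth obstacle minimizing (2). We write $\lambda=\lambda_\varepsilon$.

## 3 The upper bound

**Lemma 5.** *We have $m_\varepsilon\le m_0-\lambda W(S)+C\delta^2$ for small $\varepsilon$.*

*Proof.* Take $\varphi=Q_h(s)$ with a constant $h$. Since $Q$ is odd,
$$\int_\Omega(\varphi-\varphi_S)\,dx=-2h|\Gamma|+O(h^2+\varepsilon^2).$$
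Thus $\varphi\in\Phi_{ad}$ for some $h=O(\varepsilon^2)$. For this $h$,
$$\mathcal E_\varepsilon(\varphi)=\int_\Gamma\int_{-\pi/2}^{\pi/2}\cos^2\sigma\ \omega(y,h+\varepsilon\sigma)\,d\sigma\,dy=c_0|\Gamma|+O(\varepsilon^2).$$

Let $Z(s)=\int_{-\infty}^s(Y_h(\sigma)-\sigma_+)\,d\sigma$ and $A=\vartheta(s)(\tau\otimes\nu-\nu\otimes\tau)$. As $A$ is antisymmetric and $\tau\cdot\nu=0$,
$$\mathbf z:=\operatorname{div}(Z(s)A)=\vartheta Z'\tau+Z\operatorname{div}A\in\mathbf V.$$
In the tube we have $|Z|+|Z'|\le C\delta$, so $\nabla\mathbf z=\vartheta P_h\,\tau\otimes\nu+O(\delta)$. For $-r_0<s\le h+\pi\varepsilon/2$ we have
$$\mathbf u:=\mathbf u_S+\mathbf z=Y_h\tau+O(\delta^2e^{s/(2\delta)}).$$
We insert $\mathbf u$ into (6). By (5), the integral over $S$ is $O(\delta^2)$, and so are the errors made by dropping the remainders and replacing $\vartheta$ and $\omega$ by $1$. Hence
$$J_\varepsilon(\varphi,\mathbf u)=m_0+W(S)\Big(\int_{\mathbb R} P_h^2+b_hY_h^2\,ds-2Y_h(0)\Big)+O(\delta^2),$$
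and (4) completes the proof. ∎

**Lemma 6.** *Every sequence of minimizers of (1) with $\varepsilon\searrow0$ has a subsequence with $\varphi_\varepsilon\to\varphi_{S'}$ in $L^1(\Omega)$, where $S'$ minimizes (2). Along any such subsequence,*
$$\mathbf u_\varepsilon\to\mathbf u_{S'}\text{ in }\mathbf H^1(\Omega),\qquad\int_\Omega\alpha_\varepsilon(\varphi_\varepsilon)|\mathbf u_\varepsilon|^2dx\to0,\qquad\mathcal E_\varepsilon(\varphi_\varepsilon)\to c_0P_\Omega(S').$$

*Proof.* By Lemma 5, $\mathcal E_\varepsilon(\varphi_\varepsilon)$ and $\|\mathbf u_\varepsilon\|_{H^1}$ are bounded, and $\int a(\varphi_\varepsilon)|\mathbf u_\varepsilon|^2\to0$. Modica's compactness and lower bound argument [13] gives a subsequence with $\varphi_\varepsilon\to\varphi_{S'}$ and $\liminf\mathcal E_\varepsilon(\varphi_\varepsilon)\ge c_0P_\Omega(S')$. By Fatou's lemma, every weak limit of $\mathbf u_\varepsilon$ lies in $\mathbf U^{S'}$.

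Since $F$ is weakly lower semicontinuous and $\limsup m_\varepsilon\le m_0$, the set $S'$ is a minimizer and each of the three terms in $J_\varepsilon$ converges. Convergence of $F(\mathbf u_\varepsilon)$ implies strong convergence. ∎

## 4 The lower bound

We compare phase fields with obstacles that may themselves depend on $\varepsilon$. An *approximating sequence* consists of sets $S_\varepsilon=S_{w_\varepsilon}$ with $w_\varepsilon\to0$ in $H^8(\Gamma)$, and of functions $\varphi=\varphi_\varepsilon\in H^1(\Omega;[-1,1])$ with
$$\varphi\to\varphi_S\text{ in }L^1(\Omega),\qquad\mathcal E_\varepsilon(\varphi)\to c_0|\Gamma|.$$

In this section $s,\nu,\omega,\tau,H,G$ refer to $\Gamma_\varepsilon=\partial S_\varepsilon$, and $r\in(0,r_0)$ is a small parameter. Constants $C$ depend neither on the sequence nor on $r$. All estimates hold once $\varepsilon$ is below a threshold, which may depend on both.

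### 4.1 The interfacial profile

Let $\Psi(t)=\int_0^t\sqrt{1-\sigma^2}\,d\sigma$ and $\xi=\vartheta(s)\nu$. Following [5], we define
$$\mathcal R=\mathcal E_\varepsilon(\varphi)-\int_\Omega\xi\cdot\nabla\Psi(\varphi)\,dx,\qquad\mathcal B=\int_\Omega|\varphi-\operatorname{sgn}s|\,|s|\,dx.$$
With the odd function $\Theta=2\Psi/c_0$, which satisfies $\Theta(1)=1$, integration by parts gives
$$\mathcal E_\varepsilon(\varphi)=\mathcal R+c_0|\Gamma_\varepsilon|-\frac{c_0}2\int_\Omega(\Theta(\varphi)-\operatorname{sgn}s)\operatorname{div}\xi\,dx.\tag{8}$$
In particular $\mathcal R\to0$, and clearly $\mathcal B\to0$.

The density $e_\varepsilon$ of $\mathcal E_\varepsilon$ dominates $|\nabla\Psi(\varphi)|$. Hence the density of $\mathcal R$ dominates $(1-|\xi|)e_\varepsilon$, and in the tube it also dominates $\frac12(e_\varepsilon-\nu\cdot\nabla\Psi(\varphi))$. Therefore
$$R(y):=\frac1{2\varepsilon}\int_{-r}^r\big|\varepsilon\nabla\varphi-\sqrt{1-\varphi^2}\,\nu\big|^2ds\qquad\text{satisfies}\qquad\int_{\Gamma_\varepsilon}R\,dy\le4\mathcal R.$$

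**Lemma 7.** *There are absolute constants $R_1,C>0$ with the following property. If $I$ is an interval, $\phi\in H^1(I;[-1,1])$, $\phi(h)=0$ and*
$$R:=\frac1{2\varepsilon}\int_I\big(\varepsilon\phi'-\sqrt{1-\phi^2}\big)^2ds\le R_1,$$
*then $\int_I|\phi-Q_h|\,ds\le C\varepsilon\sqrt R$.*

*Proof.* By scaling and symmetry we take $\varepsilon=1$, $h=0$ and consider $s>0$. Put $e=\phi'-\sqrt{1-\phi^2}$. From $e^2\ge-4\Psi(\phi)'$ we get $\Psi(\phi)\ge-R/2$, so $\phi\ge-\frac12$ if $R_1$ is small.

The derivative of $\sqrt{1-t^2}$ is at most $1$ for $t\ge-\frac12$. Hence $|\phi-Q|'\le|\phi-Q|+|e|$, and Gronwall's lemma gives $|\phi-Q|\le C\sqrt R$ for $s\le\pi/2$.

For $s>\pi/2$ we use $\frac12(1-\phi)\le1-\phi^2\le e^2+2\Psi(\phi)'$. The integral of the right-hand side is at most $2R+2\Psi(1)-2\Psi(\phi(\pi/2))\le C\sqrt R$. ∎

A constant $R_0\le R_1$ will be fixed in the proof of Lemma 9. We call $y\in\Gamma_\varepsilon$ *good* if
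$$R(y)\le R_0\qquad\text{and}\qquad\int_{-r}^r|\varphi-\operatorname{sgn}s|\,ds\le r/2 .$$
On a good normal segment $\varphi$ changes sign, and we let $h(y)$ be its first zero. On the remaining set $\Gamma_{bad}$ we put $h=0$. By Lemma 7,
$$\int_{-r}^r|\varphi-Q_{h(y)}|\,ds\le C\varepsilon\sqrt{R(y)}\qquad\text{for good }y.\tag{9}$$

**Lemma 8.** *For every fixed small $r>0$,*
$$\int_{\{|s|>r\}}|\varphi-\operatorname{sgn}s|\,dx=o(\mathcal R),\qquad|\Gamma_{bad}|\le C\mathcal R.\tag{10}$$
*Moreover $|h|\le r/3$, and*
$$\|h\|_{L^2}^2\le C(\mathcal B+\varepsilon^2),\qquad\mathcal B\le C(\|h\|_{L^2}^2+\varepsilon^2+r^2\mathcal R).\tag{11}$$
*For Lipschitz functions $\zeta$,*
$$\Big|\int_\Omega\zeta\,(\varphi-\operatorname{sgn}s)\,dx+2\int_{\Gamma_\varepsilon}\zeta h\,dy\Big|\le C\|\zeta\|_{W^{1,\infty}}\big(\mathcal B+r\mathcal R+\varepsilon\sqrt{\mathcal R}\big),\tag{12}$$
*and the same holds with $\Theta(\varphi)$ in place of $\varphi$.*

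*Proof.* The set $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>r/2\}$ is a finite union of Lipschitz domains. It contains $\{|s|>r\}$, and $\int_{\Omega'}e_\varepsilon\le C_r\mathcal R$. By the coarea formula, some set $\{\varphi>t\}$ with $|t|<\frac12$ has perimeter at most $C_r\mathcal R$ in $\Omega'$.

Let $A=\Omega'\cap(\{\varphi>t\}\triangle\{s>0\})$. Since $|A|\to0$, the relative isoperimetric inequality gives $|A|\le C_r\mathcal R^{d/(d-1)}$. On $\Omega'\setminus A$ we have $|\varphi-\operatorname{sgn}s|\le2(1-\varphi^2)\le4\varepsilon e_\varepsilon$. This proves the first part of (10).

If the second condition for a good point fails, the range $r/16<|s|<r$ contributes at least $r/4$ to the integral. By the first part of (10), applied with $r/16$, such points have measure $o(\mathcal R)$. Chebyshev's inequality for $R$ now bounds $|\Gamma_{bad}|$.

Let $y$ be good and put $B(y)=\int_{-r}^r|\varphi-\operatorname{sgn}s||s|\,ds$. By (9),
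$$2|h|\le\int_{-r}^r|\varphi-\operatorname{sgn}s|\,ds+C\varepsilon\le\min\{r/2,\sqrt{8B}\}+C\varepsilon,\qquad B\le C(h^2+\varepsilon^2+r\varepsilon\sqrt R).$$
On $\Gamma_{bad}$ we have $B\le2r^2$. Together with (10) this gives $|h|\le r/3$ and (11).

In (12), the region $|s|>r$ and the bad segments contribute at most $Cr\mathcal R\|\zeta\|_\infty$. Replacing $\zeta\omega$ by its value at $s=0$ costs $C\mathcal B\|\zeta\|_{W^{1,\infty}}$. On good segments we use (9) and $\int(Q_h-\operatorname{sgn}s)\,ds=-2h$. The last identity also holds for $\Theta(Q_h)$, because $\Theta$ is odd. ∎

### 4.2 The dissipated power

**Lemma 9.** *Let $\widetilde G_\varepsilon$ be extensions of $G$ from $\Gamma_\varepsilon$ to $\Omega$ with $\widetilde G_\varepsilon\to G_0$ in $W^{1,\infty}(\Omega)$. There is a constant $C_*$, independent of the approximating sequence, such that for small $\varepsilon$ and all $\mathbf u\in\mathbf U$,*
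$$J_\varepsilon(\varphi,\mathbf u)\ge j(S_\varepsilon)-\lambda W(S_\varepsilon)-\frac12\int_\Omega\widetilde G_\varepsilon(\varphi-\varphi_{S_\varepsilon})\,dx+\frac\gamma2\mathcal R-C_*(\mathcal B+\delta^2).$$

*Proof.* Write $\mathbf u_0=\mathbf u_{S_\varepsilon}$ and $b=\delta^{-2}a(\varphi)$. Identity (6) for $S_\varepsilon$ gives, with a fixed constant $M$,
$$F(\mathbf u)-F(\mathbf u_0)+\frac12\int_\Omega\alpha_\varepsilon(\varphi)|\mathbf u|^2dx\ge\frac\mu2\Big(\int_{\Gamma_\varepsilon}I\,dy+X^2-M\int_{\{s<-r\}}|\mathbf u|\,dx\Big),$$
where $X^2=\int_{\{s<-r\}}|\nabla\mathbf u|^2+b|\mathbf u|^2\,dx$ and
$$I(y)=\int_{-r}^r\big(|\partial_s(\mathbf u-\mathbf u_0)|^2+b|\mathbf u|^2\big)\omega\,ds-2\tau\cdot\mathbf u(y,0)-M\int_{-r}^0|\mathbf u|\,ds .$$

*Step 1: good segments.* We claim that
$$I\ge|\tau|^2(h-\lambda)-C\big(\delta^2+h^2+\varepsilon\sqrt R\big).\tag{13}$$
Put $\ell=\delta+|h|$ and $s_1=|h|+\pi\varepsilon/2\le r/2$, and discard the nonnegative integral over $(s_1,r)$. Write
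$$\mathbf u=Y_h\tau+\mathbf z,\qquad\|\mathbf z\|_*^2=\int_{-r}^{s_1}|\mathbf z'|^2+b_h|\mathbf z|^2ds.$$
We have $b_h=\delta^{-2}$ on $(-r,h-\pi\varepsilon/2)$, and this interval is longer than $\delta$. Hence
$$\sup_{-r\le s\le h+\pi\varepsilon/2}|\mathbf z|^2\le C\delta\|\mathbf z\|_*^2,\qquad\int_{-r}^0|\mathbf z|\,ds\le C\ell\|\mathbf z\|_*.\tag{14}$$

We first replace $b$ by $b_h$. The function $(b_h-b)_+$ vanishes for $s>h+\pi\varepsilon/2$, and by (9) its integral is at most $C\delta^{-2}\varepsilon\sqrt R$. On its support, $|\mathbf u|^2\le C(\delta^2+\delta\|\mathbf z\|_*^2)$. The replacement therefore costs at most
$$C\varepsilon\sqrt R+C_1\sqrt{R_0}\,\|\mathbf z\|_*^2,$$
with $C_1$ independent of $R_0$ and $r$. We fix $R_0$ so that $C_1\sqrt{R_0}\le\frac14$.

Next we insert $\partial_s(\mathbf u-\mathbf u_0)=P_h\tau+O(s_+)+\mathbf z'$ into the first two terms of $I$ and sort by powers of $\mathbf z$.

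- By (4) and (5), the terms without $\mathbf z$ equal $|\tau|^2(h-\lambda)+O(\ell^2)$. The missing range $s<-r$ is exponentially small in $r/\delta$.
- By (5), the linear terms equal, up to $O(\ell^{3/2}\|\mathbf z\|_*)$,
$$2\tau\cdot\Big(\int_{-r}^{s_1}P_h\mathbf z'+b_hY_h\mathbf z\,ds-\mathbf z(0)\Big)=-2Y_h'(-r)\,\tau\cdot\mathbf z(-r)=O(\delta\|\mathbf z\|_*).$$
Here we used $Y_h''=b_hY_h$ and $Y_h'(s_1)=1$.
- The quadratic terms are at least $\frac12\|\mathbf z\|_*^2$.

By (5) and (14), the term containing $M$ is bounded by $C(\ell^2+\ell\|\mathbf z\|_*)$. Young's inequality now gives (13).

*Step 2: bad segments and the interior.* On every segment,
$$I\ge\frac12\int_{-r}^0|\partial_s\mathbf u|^2ds-C\sup_{(-r,0)}|\mathbf u|\ge-Cr-C|\mathbf u(y,-r)|.$$
Let $D=\{s<-r\}$ and $A=D\cap\{a(\varphi)<\frac12\}$. By (10), $|A|=o(\mathcal R)$. We have
$$\|\mathbf u\|_{L^2(D)}\le\sqrt2\,\delta X+|A|^{1/4}\|\mathbf u\|_{L^4(D)},$$
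so Sobolev's inequality gives $\|\mathbf u\|_{H^1(D)}\le CX$. The embeddings of $H^1(D)$ into $L^4(D)$ and $L^4(\partial D)$ then yield
$$\int_D|\mathbf u|\,dx+\int_{\Gamma_{bad}}|\mathbf u(y,-r)|\,dy\le C(\delta+\mathcal R^{3/4})X.$$
Since $|\lambda|\le r$ for small $\varepsilon$, we conclude that
$$\int_{\Gamma_{bad}}(I+\lambda|\tau|^2)\,dy+X^2-M\int_D|\mathbf u|\,dx\ge-C(r\mathcal R+\delta^2+\mathcal R^{3/2}).$$

*Step 3: conclusion.* We add $\gamma\mathcal E_\varepsilon(\varphi)$, which we evaluate by (8) and (12), using $\operatorname{div}\xi=H$ on $\Gamma_\varepsilon$. With (11) we obtain
$$J_\varepsilon(\varphi,\mathbf u)\ge j(S_\varepsilon)-\lambda W(S_\varepsilon)+\int_{\Gamma_\varepsilon}Gh\,dy+\gamma\mathcal R-C\big(\mathcal B+\delta^2+r\mathcal R+\varepsilon\sqrt{\mathcal R}\big).$$
We apply (12) to $\zeta=\widetilde G_\varepsilon$, fix $r$ small, and use Young's inequality on $\varepsilon\sqrt{\mathcal R}$. Since $\mathcal R$ and $\mathcal B$ do not depend on $r$, the lemma follows. ∎

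### 4.3 The displacement of the interface

It remains to absorb $\mathcal B$, which is possible up to finitely many moments. Let $\zeta_0=1,\zeta_1,\zeta_2,\dots\in C^\infty(\overline\Omega)$ restrict on $\Gamma$ to an orthogonal basis of eigenfunctions of $-\Delta_\Gamma$, ordered by eigenvalue.

**Lemma 10.** *For every $\theta>0$ there are $N$ and $C_\theta$ such that every approximating sequence satisfies, for small $\varepsilon$,*
$$\mathcal B\le\theta\mathcal R+C_\theta\Big(\varepsilon^2+\sum_{i=0}^NM_i^2\Big),\qquad M_i=\int_\Omega\zeta_i(\varphi-\varphi_{S_\varepsilon})\,dx.$$

*Proof.* We replace $h$ by the Sobolev function
$$k(y)=-\frac12\int_{-r}^r(\Theta(\varphi)-\operatorname{sgn}s)\,ds.$$
By (9) and (10),
$$|h|\le|k|+C\varepsilon,\qquad\|k-h\|_{L^1}\le C(\varepsilon\sqrt{\mathcal R}+\mathcal R).\tag{15}$$
On each segment we have $\int(1-\varphi^2)\,ds\le2\varepsilon(R+c_0)$, and the tangential gradient satisfies $\varepsilon\int|\nabla_{\rm tan}\varphi|^2ds\le2R$. The Cauchy–Schwarz inequality gives
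$$|\nabla k|\le C(\sqrt R+R),\qquad\|\nabla k\|_{L^1}\le C\sqrt{\mathcal R}.\tag{16}$$

The function $(|k|-r^{-2}\|k\|_{L^1})_+$ vanishes outside a set of measure $r^2$. We apply to it the embedding $W^{1,1}(\Gamma_\varepsilon)\subset L^2(\Gamma_\varepsilon)$, which holds because $d\le3$. With the pointwise bound in (16) this yields
$$\|k\|_{L^2}\le C\big(r^{-2}\|k\|_{L^1}+r\sqrt{\mathcal R}+\mathcal R\big).$$

There is $N=N(r)$ such that
$$\|v\|_{L^1}\le r^3\|\nabla v\|_{L^1}+N\sum_{i\le N}\Big|\int_\Gamma v\zeta_i\,dy\Big|\qquad\text{for all }v\in W^{1,1}(\Gamma).$$
Otherwise the compact embedding into $L^1$ would produce a function of norm one orthogonal to all $\zeta_i$. As $\Gamma_\varepsilon\to\Gamma$ in $C^1$, the inequality holds on $\Gamma_\varepsilon$ with its right-hand side doubled.

By (12) and (15), $|\int_{\Gamma_\varepsilon}k\zeta_i|\le|M_i|+C_r(\mathcal B+\mathcal R+\varepsilon)$ for $i\le N$. Inserting these estimates into (11) gives
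$$\mathcal B\le Cr^2\mathcal R+C_r\Big(\varepsilon^2+\sum_{i\le N}M_i^2+(\mathcal B+\mathcal R)^2\Big).$$
We choose $r$ with $Cr^2\le\theta/4$ and recall that $\mathcal B+\mathcal R\to0$. ∎

## 5 The expansions

### 5.1 The minimal value

The next lemma provides comparison obstacles with prescribed moments, whose first variation only sees those moments.

**Lemma 11.** *For every sufficiently large $N$ there are smooth maps $t\mapsto w(t)\in H^8(\Gamma)$ and $t\mapsto c(t)\in\mathbb R^{N+1}$, defined near $0\in\mathbb R^{N+1}$, with $w(0)=0$, $c(0)=(G_0,0,\dots,0)$ and*
$$G=\sum_{i\le N}c^i(t)\zeta_i\ \text{ on }\partial S_{w(t)},\qquad\int_{S_{w(t)}}\zeta_i\,dx-\int_S\zeta_i\,dx=t_i\quad(i\le N).$$

*Proof.* The linearization of this system in $(w,c)$ is
$$(\eta,\dot c)\mapsto\Big(L\eta-\sum_i\dot c^i\zeta_i,\ \Big(\int_\Gamma\eta\zeta_i\,dy\Big)_{i}\Big).$$
Let $\Pi_N$ be the projection onto the eigenfunctions with index greater than $N$. The linearization is invertible if $\Pi_NL:\Pi_NH^8\to\Pi_NH^6$ is.

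For large $N$, the operator $-\Delta_\Gamma$ has a uniformly bounded inverse between these spaces. Also $\|\Pi_NK\|\to0$, because $K$ in (7) is compact. Hence the implicit function theorem applies. ∎

*Proof of Theorem 2.* Take $\theta=\gamma/(4C_*)$, and choose $N$ large enough for Lemmas 10 and 11. Define $t^\varepsilon$ by
$$t_i^\varepsilon=-\frac12\int_\Omega\zeta_i(\varphi_\varepsilon-\varphi_S)\,dx .$$
Then $t^\varepsilon\to0$ and $t_0^\varepsilon=0$. Put $S_\varepsilon=S_{w(t^\varepsilon)}$.

By Lemma 6, $(S_\varepsilon,\varphi_\varepsilon)$ is an approximating sequence, and $M_i=0$ for $i\le N$. With $\widetilde G_\varepsilon=\sum c^i(t^\varepsilon)\zeta_i$, the integral in Lemma 9 vanishes. Lemmas 5, 9 and 10 give
$$j(S_\varepsilon)-\lambda W(S_\varepsilon)-C\delta^2\le m_\varepsilon\le m_0-\lambda W(S)+C\delta^2.\tag{17}$$
Since $|S_\varepsilon|=|S|$, we have $j(S_\varepsilon)\ge m_0$. Moreover $W(S_\varepsilon)=W(S)+O(|t^\varepsilon|)$. This proves the first assertion.

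Now let $S$ be nondegenerate. The map $w'(0)$ is injective and sends $\{t_0=0\}$ to functions of mean zero. Hence $j(S_\varepsilon)\ge m_0+c|t^\varepsilon|^2$ for some $c>0$. From (17) and $|\lambda|\le C\delta$ we obtain
$$|t^\varepsilon|\le C\delta,\tag{18}$$
which gives the second assertion. ∎

*Proof of Corollary 4.* It suffices to argue along subsequences. By Lemma 6, Theorem 2 applies to a subsequence of any sequence on which $\kappa_\varepsilon$ is bounded. If $\kappa_\varepsilon\to0$, then $\lambda/\delta\to1$ by Lemma 1, which proves part 1.

For part 2, suppose that $m_\varepsilon-m_0=o(\varepsilon)$. Part 1 excludes $\kappa_\varepsilon\to0$ along a subsequence, since then $\delta\gg\varepsilon$. The value $m_\varepsilon$ is nondecreasing in $\overline\alpha_\varepsilon$, and $\Lambda(2\kappa_*)<0$. Comparison with the coupling $\kappa=2\kappa_*$ therefore excludes $\kappa_\varepsilon\ge2\kappa_*$ along a subsequence.

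So each of the four conditions in part 2 confines $\kappa_\varepsilon$ to a compact subset of $(0,\infty)$. There $\delta$ is comparable to $\varepsilon$, and by Lemma 1 $|\lambda|$ is comparable to $\varepsilon|\kappa_\varepsilon-\kappa_*|$. Both equivalences follow from Theorem 2. ∎

### 5.2 The optimal shape

*Proof of Theorem 3.*

*Step 1: compactness.* We apply Lemmas 9 and 10 with $S_\varepsilon=S$ and $\widetilde G_\varepsilon=G_0$. Lemma 5 and (18) give $\mathcal R+\mathcal B\le C\delta^2$.

Fix $r$. By (11), (15) and (16), $k/\delta$ is bounded in $W^{1,1}(\Gamma)$ and $\|k-h\|_{L^1}\le C\delta^2$. Along a subsequence, $h/\delta\to h_*$ in $L^1(\Gamma)$ and $\lambda/\delta\to\lambda_*$. By (12),
$$-\frac1{2\delta}\int_\Omega\zeta(\varphi_\varepsilon-\varphi_S)\,dx\to\int_\Gamma\zeta h_*\,dy\qquad\text{for Lipschitz }\zeta.\tag{19}$$
In particular $\int_\Gamma h_*=0$. By (9) and (10), the norm in the theorem is at most $C\|h-\lambda w_1\|_{L^1}+C\delta^2$. It therefore suffices to prove $h_*=\lambda_*w_1$.

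*Step 2: variations.* Fix $\eta\in C^\infty(\Gamma)$ of mean zero, and put $S^t=S_{t_1\eta+t_2}$ for small $t\in\mathbb R^2$. Choose a smooth family of diffeomorphisms $T_t$ of $\Omega$, equal to the identity for $t=0$ and near $\partial\Omega$, such that near $\Gamma$
$$T_t(y+s\nu)=y_t+s\nu_t(y_t),\qquad y_t=y+(t_1\eta+t_2)\nu .$$
Here $\nu_t$ is the outer normal of $S^t$. The Piola transform $\mathcal P_t\mathbf v=(DT_t\,\mathbf v/\det DT_t)\circ T_t^{-1}$ preserves $\mathbf U$ and maps $\mathbf U^S$ onto $\mathbf U^{S^t}$.

The field $\mathcal P_t^{-1}\mathbf u_{S^t}$ minimizes the uniformly convex quadratic functional $F\circ\mathcal P_t$ on $\mathbf U^S$, so it is smooth in $t$. Its two partial derivatives at $0$ can be approximated in $H^1$ by solenoidal fields $\mathbf v_1,\mathbf v_2\in \mathbf C_c^\infty(\Omega\setminus\overline S)$, since the fluid region is Lipschitz. Write $t\cdot\mathbf v=t_1\mathbf v_1+t_2\mathbf v_2$. Given $\theta>0$, we choose these fields so that
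$$\Phi_0(t):=F(\mathcal P_t(\mathbf u_S+t\cdot\mathbf v))+\gamma c_0|\partial S^t|$$
satisfies $0\le\Phi_0(t)-j(S^t)\le\theta|t|^2$ near $t=0$. Put
$$\varphi^t=\varphi_\varepsilon\circ T_t^{-1},\qquad\Phi_\varepsilon(t)=J_\varepsilon\big(\varphi^t,\mathcal P_t(\mathbf u_\varepsilon+t\cdot\mathbf v)\big).$$

We claim that $\Phi_\varepsilon\to\Phi_0$ in $C^2$ near $0$. After a change of variables, $t$ enters only through smooth coefficients. The flow terms converge by Lemma 6 and by
$$\int_\Omega\alpha_\varepsilon(\varphi_\varepsilon)|\mathbf v_i|^2dx=\delta^{-2}o(\mathcal R)\to0,$$
which follows from (10). Since $\mathcal R\to0$, the measures $\varepsilon^{-1}(1-\varphi_\varepsilon^2)\,dx$ and $\varepsilon\nabla\varphi_\varepsilon\otimes\nabla\varphi_\varepsilon\,dx$ converge weakly to $c_0\,dy$ and $c_0\,\nu\otimes\nu\,dy$ on $\Gamma$. There we have $|DT_t^{-T}\nu|=1$, and $\det DT_t$ is the surface Jacobian. This proves the claim.

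*Step 3: differentiating the lower bound.* Define
$$D_\varepsilon(t)=\Phi_\varepsilon(t)-j(S^t)+\lambda W(S^t)+\frac12\int_\Omega G^t(\varphi^t-\varphi_{S^t})\,dx .$$
Here $G^t-G_0$ is the function $G(t_1\eta+t_2)-G_0$, extended constantly along the normals of $\Gamma$ and cut off away from $\Gamma$. By Step 2, $D_\varepsilon$ converges in $C^2$ to $\Phi_0(t)-j(S^t)$, whose Hessian at $0$ lies between $0$ and $2\theta$.

Lemma 5 gives $D_\varepsilon(0)\le C\delta^2$. For any $t=t(\varepsilon)\to0$, the pairs $(S^t,\varphi^t)$ form an approximating sequence with $\mathcal B\le C\delta^2$. Hence Lemma 9 gives $D_\varepsilon(t)\ge-C\delta^2$. These constants do not depend on $\theta$.

We take $t$ of length $\delta/\sqrt\theta$ in the direction of $-\nabla D_\varepsilon(0)$. Taylor's formula then yields
$$|\nabla D_\varepsilon(0)|\le C\sqrt\theta\,\delta\qquad\text{for small }\varepsilon.\tag{20}$$

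*Step 4: the limit equation.* Let $V_\varepsilon(t)=\frac12\int_\Omega(1-\varphi^t)\,dx$. Then $\nabla V_\varepsilon(0)\to(0,|\Gamma|)$, so the curve $\{V_\varepsilon=V_\varepsilon(0)\}$ has a tangent vector $e=(1,o(1))$ at $0$. On this curve $\varphi^t\in\Phi_{ad}$, and minimality gives $\partial_e\Phi_\varepsilon(0)=0$.

We rewrite $D_\varepsilon$ as
$$D_\varepsilon=\big(\Phi_\varepsilon-G_0V_\varepsilon\big)-\big(j(S^t)-G_0|S^t|\big)+\lambda W(S^t)+\frac12\int_\Omega(G^t-G_0)(\varphi^t-\varphi_{S^t})\,dx .$$
The first two brackets have vanishing derivative at $0$ in the direction $e$. Since $\partial_{t_1}G^t|_{t=0}=L\eta$ on $\Gamma$, (19) gives
$$\delta^{-1}\partial_eD_\varepsilon(0)\to\lambda_*\int_\Gamma W'\eta\,dy-\int_\Gamma h_*L\eta\,dy=\int_\Gamma(\lambda_*w_1-h_*)L\eta\,dy .$$
This limit vanishes by (20), because $\theta$ is arbitrary.

By nondegeneracy, the functions $L\eta-c$ with $\eta$ smooth of mean zero and $c\in\mathbb R$ are dense in $C(\Gamma)$. As $\lambda_*w_1-h_*$ has mean zero, we conclude that $h_*=\lambda_*w_1$. ∎

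## 6 A rotating container

We close with an example in which all hypotheses hold for every $\gamma$ and $\beta$. Let $\Omega$ be the unit disc, $\mathbf f=\mathbf 0$ and $\mathbf g=x^\perp$. Put $\rho^2=(1-\beta)/2$ and $c=2/(1-\rho^2)$.

For $\mathbf u\in\mathbf U$ we have $\mathbf u-x^\perp\in\mathbf V$, and integration by parts gives
$$\int_\Omega|\nabla\mathbf u|^2=\int_\Omega(\operatorname{curl}\mathbf u)^2-2\pi,\qquad\int_\Omega\operatorname{curl}\mathbf u=2\pi,\qquad\int_\Omega x\operatorname{curl}\mathbf u=0.$$
Let $S'$ be admissible in (2). Since $\mathbf g$ has no zeros, $\chi_{S'}$ has trace zero, so $P_\Omega(S')$ equals the full perimeter $P(S')$. Also $\operatorname{curl}\mathbf u_{S'}=0$ a.e. in $S'$. Therefore
$$j(S')=\pi\mu\frac{1+\rho^2}{1-\rho^2}+\gamma c_0P(S')+\frac\mu2\int_{\Omega\setminus S'}(\operatorname{curl}\mathbf u_{S'}-c)^2dx.$$

The last integral vanishes for the disc $S=B_\rho(0)$, whose state is the Couette flow $\frac c2(1-\rho^2/|x|^2)x^\perp$. In general it dominates a positive multiple of $|\int_{S'}x\,dx|^2$, because
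$$\int_{\Omega\setminus S'}x\,(\operatorname{curl}\mathbf u_{S'}-c)\,dx=c\int_{S'}x\,dx .$$
By the isoperimetric inequality, $B_\rho(0)$ is the unique minimizer.

It is also nondegenerate. The second variation of the perimeter at fixed area is nonnegative and vanishes only on translations, and these are controlled by the barycentre term. Since $|\tau|=c$, Theorem 2 gives, whenever $\kappa_\varepsilon$ is bounded,
$$m_\varepsilon=\pi\mu\frac{1+\rho^2}{1-\rho^2}+\pi^2\gamma\rho-\frac{4\pi\mu\rho}{(1-\rho^2)^2}\,\varepsilon\Lambda(\kappa_\varepsilon)+O(1/\overline\alpha_\varepsilon).$$
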